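# Minimax Nonparametric Classification: A Short Proof of the Rates of Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yang (1999) proved that metric entropy determines the minimax rate for estimating the conditional probability of a class label. He also proved that classification is just as hard when the function class contains suitable hypercubes. We give a short, self-contained proof of both theorems.**

**The upper bounds come from least squares on a net. The two lower bounds come from a single Cauchy–Schwarz inequality, read once in each direction, which takes the place of both Fano's inequality and Assouad's lemma. For classification, the argument needs neither the richness condition nor an upper bound on the feature density. An example shows that the accompanying statement on $L_q$ loss, which Yang proved for $q\le 2$, fails for every finite $q>2$.**

***Index Terms*—Change of measure, conditional probability estimation, least squares, metric entropy, minimax rates, nonparametric classification.**

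## I. Introduction

This paper simplifies the proofs of the two main theorems of Yang [15] on two-class nonparametric classification.

The data $Z^n=(X_i,Y_i)_{i=1}^n$ are an independent sample from the law of $(X,Y)\in\mathcal X\times\{0,1\}$. The feature $X$ has density $h$ relative to a $\sigma$-finite measure $\mu$, and $f(x)=P\{Y=1\mid X=x\}$. It is known that $f\in\mathcal F$ and $h\in\mathcal H$. The case of a fixed density is $\mathcal H=\{h\}$. Once $h$ is chosen, $\|\cdot\|_q$ is the norm of $L_q(h\,d\mu)$, and $P_f$ and $E_f$ refer to the law of $Z^n$.

### A. Risk for Estimating $f$

The first quantity of interest is

$$R(\mathcal F;\mathcal H;n)=\inf_{\hat f}\ \sup_{h\in\mathcal H,\,f\in\mathcal F}E_f\|\hat f-f\|_2^2 .$$

Yang's first theorem gives it the order $\epsilon_n^2$, where $\epsilon_n$ is the scale at which the metric entropy of $\mathcal F$ equals $n\epsilon_n^2$.

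### B. Risk for Classification

The regret $r(f;\delta;n)$ of a classifier $\delta(x;Z^n)\in\{0,1\}$ is the amount by which its mean error probability exceeds that of the Bayes rule $1\{f\ge 1/2\}$. At a point $x$, the two possible predictions err with probabilities $f(x)$ and $1-f(x)$. Choosing the worse one therefore costs $|2f(x)-1|$, and

$$r(f;\delta;n)=\int |2f(x)-1|\;P_f\big(\delta(x;Z^n)\ne 1\{f(x)\ge 1/2\}\big)\,h(x)\,\mu(dx). \tag{1}$$

Write $r(\mathcal F;\mathcal H;n)=\inf_\delta\sup_{h,f}r(f;\delta;n)$.

Wherever the rule $1\{\hat f\ge 1/2\}$ disagrees with the Bayes rule, $|2f-1|\le 2|\hat f-f|$. So (1) gives the familiar bound [9]

$$r(\mathcal F;\mathcal H;n)\le 2\sqrt{R(\mathcal F;\mathcal H;n)}. \tag{2}$$

Yang's second theorem says that, under a hypercube condition, the resulting rate $\epsilon_n$ cannot be improved.

### C. How Much Is Needed to Prove the Two Rates?

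The original proof adapts the method of Yang and Barron [16]. Its upper bound randomizes the labels, forms Bayes predictive densities, and passes from relative entropy through Hellinger distance to $L_2$. Both lower bounds use Fano's inequality. The one for classification also needs a well-separated subset of the hypercube and a substitute for the triangle inequality.

Later work allows a shorter proof. The shortest we know of combines three separate tools.

1) A risk bound for a finite class, by least squares [5] or by progressive mixtures [2].

2) Guntuboyina's chi-square version of the Yang–Barron bound [11, Theorem IV.1]. It rests on a reduction to testing, a divergence bound on the Bayes error, and a divergence bound for mixtures.

3) Assouad's lemma [1], in its form for classification [2, Sec. 8], [3]. Here one bounds the errors of a two-point test by the overlap of two laws, and then bounds the overlap by a divergence that can be computed for products [14, Ch. 2].

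We keep the first tool and replace the other two by one inequality,

$$P_f(A)^2\le e^{Cn\|f-g\|_2^2}\,P_g(A).$$

For estimation, the true law goes on the *left* and $A$ is the event of success. These events are disjoint over a packing set, so most of them are unlikely. For classification, the true law goes on the *right* and $A$ is the event of a mistake at one point. On the left is the law with the perturbation at that point erased, under which every classifier is wrong for exactly half of the signs on average. No optimal test, mixture, total variation distance, or comparison between divergences is needed. The theorems are proved from the Cauchy–Schwarz and Jensen inequalities alone.

What we contribute is this arrangement; the ingredients are classical. Change of measure by Cauchy–Schwarz underlies, for instance, the inequality of Brown and Low [7]. General frameworks that derive lower bounds by comparing the probabilities of an event under two laws are given in [8] and [10]. Playing a packing against a net is the idea of [16], and our bound (6) is essentially [11, (22)] with a one-line derivation. Averaging over signs is Assouad's idea, and erasing a perturbation to get a reference law is familiar from bandit lower bounds [4]. Lemma 2 is a version of Barron's bound [5], proved by the standard exponential-moment argument (see, e.g., [17]).

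Sections II and III state the results for estimation and classification. Section IV gives the example on $L_q$ loss. All proofs of the lemmas and theorems are in Section V.

## II. Rates for the Conditional Probability

### A. Entropy Conditions

An $\epsilon$-packing is a set whose distinct members are more than $\epsilon$ apart. Let $M_q(\epsilon)$ be the logarithm of the largest size of an $\epsilon$-packing of $\mathcal F$ in $L_q(h)$. A largest packing is also an $\epsilon$-net: every member of the class lies within $\epsilon$ of it.

Fix a finite, nonincreasing function $M$ with $M(\epsilon)\to\infty$ as $\epsilon\to0$. Let $\epsilon_n$ satisfy

$$M(\epsilon_n)\asymp n\epsilon_n^2, \tag{3}$$

where $\asymp$ means that the ratio is eventually bounded away from $0$ and $\infty$. Monotonicity of $M$ forces $\epsilon_n\to0$. The entropy orders denoted by $M$, $\overline M$, and $\underline M$ in [15] agree up to constants in the theorems there, so one symbol suffices.

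As in [15], $\mathcal F$ is *rich* in $L_2(h)$ if $M_2(\epsilon)\asymp M(\epsilon)$ and there are $0<\tau<1<\rho$ such that

$$M(\tau\epsilon)\ge\rho M(\epsilon)\qquad\text{for all small }\epsilon. \tag{4}$$

*Assumption 1:* $\mathcal F$ is convex, and some $f^*\in\mathcal F$ satisfies $c\le f^*\le 1-c$ for a constant $c>0$.

*Assumption 2:* There is a constant $C$ such that, for every small $\epsilon$, a set $G_\epsilon$ with $\log|G_\epsilon|\le CM(\epsilon)$ is available which is an $\epsilon$-net for $\mathcal F$ in $L_2(h)$ for every $h\in\mathcal H$.

This is the net condition in Assumptions 2 and 2′ of [15]. Our estimator uses only the net and the data, so no further knowledge of $h$ is required. By truncation, the members of $G_\epsilon$ may be taken to have values in $[0,1]$.

### B. Risk Bounds

In the two lemmas, all functions take values in $[0,1]$ and $h$ is arbitrary.

*Lemma 1:* If $g(1-g)\ge\kappa>0$ everywhere, then for every $f$ and every event $A$,

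$$P_f(A)^2\le e^{n\|f-g\|_2^2/\kappa}\,P_g(A).$$

*Lemma 2:* Let $\hat f$ minimize $S(g)=\sum_{i=1}^n(Y_i-g(X_i))^2$ over a finite set $G$, with ties broken in a fixed order. Then for every $f$,

$$E_f\|\hat f-f\|_2^2\le 2\min_{g\in G}\|g-f\|_2^2+\frac{16\log|G|}{n}.$$

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $\mathcal F$ be rich in $L_2(h)$ for some $h\in\mathcal H$.

1) We have $R(\mathcal F;\{h\};n)\asymp R(\mathcal F;\mathcal H;n)\asymp\epsilon_n^2$.

2) If $1\le q\le2$ and $M_q(\epsilon)\asymp M_2(\epsilon)$ for this $h$, then
$$\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|_q\asymp\epsilon_n .$$
The lower bound holds for every $q\ge1$ with $M_q(\epsilon)\asymp M_2(\epsilon)$.

*Remark:* Part 1 comprises the first and third claims of [15, Theorem 1], and part 2 is the second. In [15], the restriction $q\le2$ appears in the proof but not in the statement. Section IV shows that it is necessary.

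## III. Rates for the Error Probability

For classification, the lower bound requires that $\mathcal F$ allow many independent choices of sign around $1/2$.

*Assumption 3:* There are $h\in\mathcal H$ and $b>0$ with the following property. For every small $\epsilon$ there are $m\ge bM(\epsilon)$ functions $g_1,\dots,g_m$ with disjoint supports such that $|g_i|\le\epsilon$, $\|g_i\|_1\ge b\epsilon/m$, and

$$f_\sigma=\frac12+\sum_{i=1}^m\sigma_ig_i\in\mathcal F\qquad\text{for all }\sigma\in\{-1,1\}^m .$$

The hypotheses of [15, Theorem 2] imply this condition. There the $g_i$ are $m$ translates of one function bounded by $\epsilon$. They live on disjoint cells of measure $v$, where $v\le A_3/\underline M(\epsilon)$, $mv\ge A_4$, and $\underline M\asymp M$. On each cell $h\ge\underline c_1$, and $|g_i|\ge A_1\epsilon$ on a part of measure at least $A_2v$. Hence

$$m\ge \frac{A_4}{A_3}\,\underline M(\epsilon),\qquad \|g_i\|_1\ge \underline c_1A_1A_2\,\epsilon v\ge \underline c_1A_1A_2A_4\,\frac{\epsilon}{m}.$$

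*Theorem 2:* Under Assumptions 2 and 3, for every $n$ and every small $\epsilon$,

$$\frac{b\epsilon}{2}\exp\Big(-\frac{6n\epsilon^2}{bM(\epsilon)}\Big)\le r(\mathcal F;\mathcal H;n)\le 2\Big(2\epsilon^2+\frac{16\,CM(\epsilon)}{n}\Big)^{1/2}.$$

In particular, $r(\mathcal F;\mathcal H;n)\asymp\epsilon_n$.

*Remarks:*

1) This contains both claims of [15, Theorem 2]. The first is the case $\mathcal H=\{h\}$.

2) Neither richness nor an upper bound on $h$ is assumed. Fano's inequality gives nothing unless $n\epsilon^2/M(\epsilon)$ is small, so in [15] the hypercube is taken at a second scale, which must then be compared with $\epsilon_n$. The bound above is positive for every value of this ratio, and we simply put $\epsilon=\epsilon_n$. Hellinger forms of Assouad's lemma share this feature; see [6, Lemma 2].

## IV. An Example

We show that the upper bound in part 2 of Theorem 1 fails for each $2<q<\infty$. Nothing else in the paper depends on this section.

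Let $X$ be uniform on $(0,1]$, and choose an integer $k$ with $k/(2k+1)>1/q$. Let $\mathcal S$ consist of the $[0,1]$-valued functions whose $k$th derivative is bounded by $1$ in absolute value. Its entropy has order $\epsilon^{-1/k}$ in both $L_2$ and $L_\infty$ [12], [13], and hence in $L_q$.

Let $\mathcal U$ consist of the $[0,1]$-valued functions that are constant on each interval $(2^{-j},2^{1-j}]$, $j\ge1$. Rounding the values on the first $O(\log(1/\epsilon))$ intervals and ignoring the rest shows that its entropy in $L_2$ and $L_q$ is $O(\log^2(1/\epsilon))$.

The class $\mathcal F=\{(s+u)/2: s\in\mathcal S,\ u\in\mathcal U\}$ is convex, contains $1/2$, and has $M_2(\epsilon)\asymp M_q(\epsilon)\asymp\epsilon^{-1/k}$. Thus it meets all the other hypotheses, with $\epsilon_n=n^{-k/(2k+1)}$.

Take one of the intervals, $J$, with length in $(1/(4n),1/(2n)]$. Both $f_0=1/2$ and $f_1=1/2+1_J/4$ belong to $\mathcal F$. With probability at least $1/2$, no $X_i$ falls in $J$, and $P_{f_0}$ and $P_{f_1}$ coincide on that event. By the triangle inequality, every estimator satisfies

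$$E_{f_0}\|\hat f-f_0\|_q+E_{f_1}\|\hat f-f_1\|_q\ge\tfrac12\|f_1-f_0\|_q\ge\tfrac18(4n)^{-1/q}.$$

This is of larger order than $\epsilon_n$.

## V. Proofs of the Results

*Proof of Lemma 1:* The likelihood ratio $L=dP_f/dP_g$ is a product of $n$ independent factors. Under $P_g$, each has second moment

$$\int\Big(\frac{f^2}{g}+\frac{(1-f)^2}{1-g}\Big)h\,d\mu=1+\int\frac{(f-g)^2}{g(1-g)}\,h\,d\mu\le e^{\|f-g\|_2^2/\kappa}.$$

By Cauchy–Schwarz, $P_f(A)^2=(E_g[L1_A])^2\le E_g[L^2]\,P_g(A)$. ∎

*Proof of Lemma 2:* Fix $g\in G$, and let $d=\|g-f\|_2$ and

$$D=(Y-f(X))^2-(Y-g(X))^2=(g(X)-f(X))\,(2Y-f(X)-g(X)).$$

Then $|D|\le1$, $E_fD=-d^2$, and $E_fD^2\le4d^2$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $E_fe^{D/8}\le1-d^2/16\le e^{-d^2/16}$. By independence,

$$V_g=\frac n{16}\|g-f\|_2^2-\frac{S(g)-S(f)}8$$

satisfies $E_fe^{V_g}\le1$. Jensen's inequality now gives $E_fV_{\hat f}\le\log E_f\sum_{g\in G}e^{V_g}\le\log|G|$, that is,

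$$nE_f\|\hat f-f\|_2^2\le 2E_f[S(\hat f)-S(f)]+16\log|G|.$$

For every $g\in G$, the expectation on the right is at most $E_f[S(g)-S(f)]=n\|g-f\|_2^2$. ∎

*Proof of Theorem 1:* Under Assumption 2 alone, Lemma 2 with $G=G_\epsilon$ gives

$$R(\mathcal F;\mathcal H;n)\le2\epsilon^2+16\,CM(\epsilon)/n. \tag{5}$$

Taking $\epsilon=\epsilon_n$ proves all the upper bounds, because $\|\cdot\|_q\le\|\cdot\|_2$ for $q\le2$.

For the lower bounds, fix the density $h$ of the theorem and any $q\ge1$ with $M_q\asymp M$. The choice $q=2$ is always allowed. The subclass $\mathcal F_0=\{(f+f^*)/2:f\in\mathcal F\}$ is a copy of $\mathcal F$ with all distances halved, and its members satisfy $g(1-g)\ge c/4$. Let $a>0$ be a constant, to be chosen below. In $\mathcal F_0$, take

- an $(\epsilon_n/2)$-net $G$ in $L_2$ with $\log|G|=M_2(\epsilon_n)$;
- an $(a\epsilon_n/2)$-packing $T$ in $L_q$ with $\log|T|=M_q(a\epsilon_n)$.

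For any estimator $\hat f$, the events $A_f=\{\|\hat f-f\|_q\le a\epsilon_n/4\}$, $f\in T$, are disjoint. Applying Lemma 1 to each $f\in T$ and its nearest point in $G$ gives

$$\sum_{f\in T}P_f(A_f)^2\le e^{n\epsilon_n^2/c}\sum_{g\in G}\sum_{f\in T}P_g(A_f)\le e^{n\epsilon_n^2/c}\,|G|. \tag{6}$$

By (3), the right side is at most $e^{KM(\epsilon_n)}$ for large $n$, where $K$ does not depend on $a$.

Take $a=\tau^k$. By (4), $M(a\epsilon_n)\ge\rho^kM(\epsilon_n)$ for large $n$. Since $M_q\asymp M$, a sufficiently large fixed $k$ makes $|T|\ge e^{(K+1)M(\epsilon_n)}$ for large $n$. Then (6) yields an $f\in T$ with $P_f(A_f)^2\le e^{-M(\epsilon_n)}$, which is eventually below $1/4$. For this $f$,

$$P_f\big(\|\hat f-f\|_q>a\epsilon_n/4\big)\ge\tfrac12 .$$

This proves the lower bound in part 2. With $q=2$, it also gives

$$R(\mathcal F;\mathcal H;n)\ge R(\mathcal F;\{h\};n)\ge a^2\epsilon_n^2/32.$$

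∎

*Proof of Theorem 2:* The upper bound follows from (2) and (5).

For the lower bound, take $h$ and $g_1,\dots,g_m$ from Assumption 3, with $\epsilon\le1/4$. Then $f_\sigma(1-f_\sigma)\ge3/16>1/6$. Let $\delta$ be any classifier, and let $\operatorname{ave}_\sigma$ denote the average over $\{-1,1\}^m$.

Fix $i$ and a point $x$ with $g_i(x)\ne0$. Put

$$A_\sigma=\big\{\delta(x;Z^n)\ne1\{f_\sigma(x)\ge1/2\}\big\},\qquad f'_\sigma=f_\sigma-\sigma_ig_i .$$

Flipping $\sigma_i$ leaves $f'_\sigma$ unchanged and replaces $A_\sigma$ by its complement. Therefore $\operatorname{ave}_\sigma P_{f'_\sigma}(A_\sigma)=1/2$. By Jensen's inequality and Lemma 1,

$$\frac14\le\operatorname{ave}_\sigma P_{f'_\sigma}(A_\sigma)^2\le e^{6n\|g_i\|_2^2}\operatorname{ave}_\sigma P_{f_\sigma}(A_\sigma).$$

Note that Lemma 1 does not require $f'_\sigma\in\mathcal F$. Since $|2f_\sigma(x)-1|=2|g_i(x)|$, integrating over $x$ in (1) gives

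$$\operatorname{ave}_\sigma r(f_\sigma;\delta;n)\ge\frac12\sum_{i=1}^m\|g_i\|_1\,e^{-6n\|g_i\|_2^2}\ge\frac{b\epsilon}2\cdot\frac1m\sum_{i=1}^me^{-6n\|g_i\|_2^2}\ge\frac{b\epsilon}2\,e^{-6n\epsilon^2/m}.$$

The last step uses Jensen's inequality and the bound $\sum_i\|g_i\|_2^2\le\epsilon^2$, which holds because the supports are disjoint. The supremum over $\mathcal F$ is at least this average, and $m\ge bM(\epsilon)$, so the lower bound follows. Setting $\epsilon=\epsilon_n$ and using (3) gives $r(\mathcal F;\mathcal H;n)\asymp\epsilon_n$. ∎

## References

[1] P. Assouad, "Deux remarques sur l'estimation," *C. R. Acad. Sci. Paris, Sér. I*, vol. 296, pp. 1021–1024, 1983.

[2] J.-Y. Audibert, "Fast learning rates in statistical inference through aggregation," *Ann. Statist.*, vol. 37, pp. 1591–1646, 2009.

[3] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Ann. Statist.*, vol. 35, pp. 608–633, 2007.

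[4] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, pp. 48–77, 2002.

[5] A. R. Barron, "Complexity regularization with application to artificial neural networks," in *Nonparametric Functional Estimation and Related Topics*, G. Roussas, Ed. Dordrecht, The Netherlands: Kluwer, 1991, pp. 561–576.

[6] L. Birgé, "The Brouwer Lecture 2005: Statistical estimation with model selection," arXiv:math/0605187, 2006.

[7] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, vol. 24, pp. 2524–2535, 1996.

[8] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, "Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability," arXiv:2410.05117, 2024.

[9] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer-Verlag, 1996.

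[10] S. Gerchinovitz, P. Ménard, and G. Stoltz, "Fano's inequality for random variables," *Statist. Sci.*, vol. 35, pp. 178–201, 2020.

[11] A. Guntuboyina, "Lower bounds for the minimax risk using $f$-divergences, and applications," *IEEE Trans. Inform. Theory*, vol. 57, pp. 2386–2399, 2011.

[12] A. N. Kolmogorov and V. M. Tihomirov, "$\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces," *Amer. Math. Soc. Transl.*, vol. 17, pp. 277–364, 1961.

[13] G. G. Lorentz, "Metric entropy and approximation," *Bull. Amer. Math. Soc.*, vol. 72, pp. 903–937, 1966.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[15] Y. Yang, "Minimax nonparametric classification—Part I: Rates of convergence," *IEEE Trans. Inform. Theory*, vol. 45, pp. 2271–2284, 1999.

[16] Y. Yang and A. R. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, pp. 1564–1599, 1999.

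[17] T. Zhang, "Information-theoretic upper and lower bounds for statistical estimation," *IEEE Trans. Inform. Theory*, vol. 52, pp. 1307–1321, 2006.
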